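# A Fourth-Power Threshold for the Size of Local Spectral Methods on a $q$-State Planted Spin Glass

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For pairwise models with symmetric potentials, Saade's thesis reduces spectral inference to an $n\times n$ matrix, the Bethe Hessian, whatever the number $q$ of states. We ask how far this reduction extends to the larger class of factorized models. We study a $q$-state planted spin glass whose edges carry permutations, with average connectivity $\alpha$, edge reliability $w$ and Kesten–Stigum threshold $\alpha w^2=1$.

We consider real symmetric matrices of bounded range, with row sums at most linear in the degree, whose entries are arbitrary randomized local functions of the data. Such a matrix is said to detect if a spectral interval of zero limiting density correlates with the planted configuration through a local linear readout.

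We prove that the required size has a transition at $\alpha w^4=1$. When $\alpha w^4<1<\alpha w^2$, the smallest detecting matrix has dimension $\Theta(qn)$, however large the neighborhoods used to compute its entries. When $\alpha w^4>1$, we construct for every $q$ an $n\times n$ matrix, supported on the edges and the diagonal, whose lowest eigenvalue is isolated and informative.

## 1 INTRODUCTION

The theory of spectral inference in [1, chapter 2] rests on two nested classes of pairwise Markov random fields. In a *factorized* model, belief propagation (BP) has an uninformative fixed point, and its linearization there passes a vector of dimension $q-1$ along each edge. In a *symmetric* model, this linearization is a tensor product, and one number per edge is enough. The second property leads to the $n\times n$ Bethe Hessian.

One could hope that symmetry is only a convenience, and that a more inventive choice of entries gives a small matrix for every factorized model. We show that this fails, and we locate the signal strength at which small matrices begin to work. Section 2 states the results and section 3 proves them.

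*The model.* Fix $q\geq2$, $\alpha>1$ and $0<w\leq1$. Draw independent uniform spins $\sigma_x\in[q]$ for $x\in[n]$, and a graph $G\sim\mathcal G(n,\alpha/n)$. Each edge $(xy)$ independently receives a permutation $\pi_{xy}=\pi_{yx}^{-1}$ of $[q]$:

- with probability $w$, it is uniform among the permutations with $\pi_{xy}(\sigma_y)=\sigma_x$;
- otherwise, it is uniform among all permutations.

We observe the labeled graph. The posterior distribution of the spins is

$$
\mathbb P(\sigma\mid G,\pi)\propto\prod_{(xy)}\Big(1-w+wq\,\mathbf 1\big(\sigma_x=\pi_{xy}(\sigma_y)\big)\Big).\tag{1.1}
$$

For $q=2$, this is the planted spin glass of [1, section 1.6.5], with $w=1-2\epsilon$. For larger $q$, it is a Potts model in which the states are renamed across each edge. It satisfies the factorized condition [1, (2.4)] but not the symmetry condition [1, (2.25)].

Let $V\subset\mathbb R^q$ be the space of vectors with zero sum. Let $P_{xy}$ be the orthogonal map of $V$ induced by $\pi_{xy}$, and let $\xi_x=e_{\sigma_x}-q^{-1}\mathbf 1\in V$. The Jacobian [1, (2.17)] of BP is the non-backtracking operator with matrix weights $wP_{xy}$. The corresponding Kesten–Stigum threshold is $\alpha w^2=1$.

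### 1.1 *Significance and prior work*

The Bethe Hessian was proposed for clustering in [2] and analyzed rigorously by Stephan and Zhu [3]. Dong and McKenzie [4] recently proved that its eigenvectors achieve weak recovery down to the Kesten–Stigum threshold, in unlabeled block models with a common expected degree. In that setting, dimension $n$ suffices for any fixed number of communities. Their analysis, like ours, combines the Green's function of the limiting tree with the planted spins.

For general potentials, the known operators are larger. Watanabe and Fukumizu [5] relate the Hessian of the Bethe free energy to a matrix-weighted non-backtracking operator. Liu, Mohanty and Raghavendra [6] use matrix-weighted walks to obtain efficient algorithms when the trivial fixed point of BP is unstable.

On the negative side, the failure of particular matrices near the threshold is studied in [7, 8]. The result closest in spirit to ours is due to Jain, Koehler, Liu and Mossel [9], who show that message passing with bounded memory on a tree misses the Kesten–Stigum threshold. Our restriction is on dimension, with no limit on precision. We know of no earlier lower bound on the dimension of a local matrix, and no earlier appearance of the threshold $\alpha w^4=1$ in this role.

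The lower bound borrows three ideas:

- the Ornstein–Weiss representation of independent edge variables as differences of independent vertex variables [10];
- the fact that centered functions of independent variables on a tree obey the spectral bounds of the tree itself, as in Lyons and Nazarov [11] and Backhausz, Szegedy and Virág [12];
- Haagerup's estimate for sums over paths [13].

We combine them with a bound on the rank of the resolvent across an edge. The construction relies on the concentration theorem of Le, Levina and Vershynin [14].

### 1.2 *Assumptions and definitions*

To allow randomized methods, we give every vertex and edge an independent uniform mark in $[0,1]$. A quantity attached to a vertex, or to a pair of vertices, is *local* if it is a measurable function of the isomorphism class of their labeled and marked neighborhood of some finite radius. The function and the radius may depend on $q,\alpha,w$, but not on $n$.

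**Definition 1.1.** A *local matrix* of block size $b$ and range $\ell\geq1$ is a real symmetric $bn\times bn$ matrix $M$ whose $b\times b$ blocks $M_{xy}$ are local, vanish when the graph distance $d(x,y)$ exceeds $\ell$, and satisfy

$$
\sum_y\|M_{xy}\|\leq C(1+|\partial x|)\tag{1.2}
$$

for some constant $C$, where $|\partial x|$ is the degree of $x$.

The range says where the nonzero entries lie. The radius says how much data is read to compute them, and we do not restrict it.

*Readouts.* A *readout* is a bounded local family of linear maps $R_x:\mathbb R^b\to V$. It turns a vector $u\in\mathbb R^{bn}$ into scores $R_xu_x$ for the $q$ states of each vertex. The correlation of these scores with the planted configuration is

$$
\sum_x\langle R_xu_x,\xi_x\rangle=\langle u,\eta\rangle,\qquad\text{where }\eta_x=R_x^{\mathsf T}\xi_x .
$$

Given an orthonormal eigenbasis $(\lambda_i,u^{(i)})$ of $M$, define

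$$
\mu_n=\frac1n\sum_i\delta_{\lambda_i},\qquad \nu_n=\frac1n\sum_i\langle u^{(i)},\eta\rangle^2\,\delta_{\lambda_i}.\tag{1.3}
$$

By lemma 3.1, these measures converge weakly in probability to deterministic measures $\mu$ and $\nu$.

**Definition 1.2.** The matrix $M$ *detects* if, for some readout, there is a closed interval $I$ with $\mu(I)=0<\nu(I)$. The interval may be unbounded or a single point.

This covers informative outliers. It also covers informative eigenvalues at the edge of the bulk or inside it, unless they converge to an atom of $\mu$. Some exception for atoms is unavoidable, since every vector is an eigenvector of the zero matrix.

## 2 MAIN RESULTS

### 2.1 *Lower bound on the dimension*

**Theorem 2.1.** *Let $\alpha w^4<1$ and $\ell\geq1$. There is a constant $c=c(\alpha,w,\ell)>0$ such that, for every $q$, no local matrix of range $\ell$ and block size $b\leq c(q-1)$ detects. If $\alpha w^2<1$, no local matrix detects.*

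The first statement is the main one. Its constant depends neither on the radius nor on the constant in (1.2). In particular, the entries may be computed from neighborhoods much larger than $q$.

### 2.2 *A small matrix above the threshold*

The condition $\alpha w^4<1$ cannot be relaxed, except possibly at equality.

**Theorem 2.2.** *Let $\alpha w^4>1$ and $q\geq2$. There are a local matrix $M$ with $b=\ell=1$, a readout, and constants $\varepsilon,\varepsilon'>0$ depending on $q,\alpha,w$, such that with high probability*

$$
\lambda_1(M)\leq-9\varepsilon,\qquad\lambda_2(M)\geq-2\varepsilon,\qquad|\langle u^{(1)},\eta\rangle|\geq\varepsilon'\sqrt n .
$$

*Here the eigenvalues are in increasing order. In particular, $M$ detects.*

The following heuristic explains the fourth power. Cut the graph into cells of radius $h$, guess the spin at the center of each cell, and propagate the guess through the labels. A cell has about $\alpha^h$ neighboring cells, and two neighboring centers have correlation about $w^{2h}$. The signal to noise ratio on the graph of cells is therefore $(\alpha w^4)^h$, divided by a function of $q$ that pays for the guess. Large cells absorb this cost when $\alpha w^4>1$.

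### 2.3 *The phase diagram*

Between the two thresholds, blocks of size $q-1$ suffice. The following is an application of the Kesten–Stigum martingale [15] to the Bethe Hessian with matrix weights, and we include it for completeness.

**Proposition 2.3.** *Let $\alpha w^2>1$ and $t=1/(\alpha w)$. The local matrix of range $1$ and block size $q-1$ defined by*

$$
H_{xx}=\Big(1+\frac{t^2|\partial x|}{1-t^2}\Big)I_V,\qquad H_{xy}=-\frac{t}{1-t^2}P_{xy}\quad(y\in\partial x)
$$

*detects.*

The three statements combine as follows.

**Corollary 2.4.** *Fix $\alpha$, $w$ and $\ell$. Let $b^\star(q)$ be the smallest block size of a detecting local matrix of range $\ell$. Then*

$$
\begin{cases}
b^\star(q)=\infty&\text{if }\alpha w^2<1,\\
c(q-1)\leq b^\star(q)\leq q-1&\text{if }\alpha w^4<1<\alpha w^2,\\
b^\star(q)=1&\text{if }\alpha w^4>1.
\end{cases}
$$

## 3 PROOFS

We first express $\nu$ as a series on the limiting tree, and then prove two estimates for sums along paths. The three results follow in the order stated.

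### 3.1 *Expansion on the limiting tree*

Let $T$ be the Galton–Watson tree with root $o$ and Poisson($\alpha$) offspring, carrying independent uniform labels and marks. Write $|v|=d(o,v)$. Given $T$, the spin $\sigma_o$ is uniform. A child $y$ of $x$ has spin $\pi_{yx}(\sigma_x)$ with probability $w$, and a fresh uniform spin otherwise. If $P_{xv}$ is the product of the maps $P$ along the path from $x$ to $v$, then, as operators on $V$,

$$
\mathbb E[\xi_x\xi_v^{\mathsf T}\mid T]=q^{-1}w^{d(x,v)}P_{xv}.\tag{3.1}
$$

We use two standard facts.

*Local convergence.* Consider a function of a neighborhood of fixed radius, spins included, that is bounded by a polynomial in the size of the neighborhood. Its average over the vertices of $G$ converges in probability to its expectation on $T$. Indeed, the neighborhoods of two uniform vertices converge in total variation to independent copies of the neighborhood of $o$, and their sizes have bounded moments.

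*Mass transport* [16]. For every nonnegative isomorphism-invariant function $F$, we have $\mathbb E\sum_xF(T,o,x)=\mathbb E\sum_xF(T,x,o)$.

Let $M^\Delta$ be obtained from $M$ by setting to zero the rows and columns of the vertices of degree greater than $\Delta$. This *truncation* is a local matrix with the same $b$ and $\ell$. By (1.2), it defines a bounded self-adjoint operator on $T$.

**Lemma 3.1.** *The measures (1.3) converge weakly in probability to deterministic measures $\mu,\nu$. The corresponding measures for $M^\Delta$ converge weakly to $\mu,\nu$ as $\Delta\to\infty$.*

*Proof.* All moments converge by local convergence. Put $\rho_x=\sum_y\|M_{xy}\|$. The measure $\rho$ is stationary for the walk with transition probabilities $\|M_{xy}\|/\rho_x$, so Hölder's inequality gives

$$
\sum_{x_0,\dots,x_m}\ \prod_{i=1}^m\|M_{x_{i-1}x_i}\|\leq\sum_x\rho_x^m .
$$

By (1.2), and because a Poisson variable has exponential moments, the limiting moments of order $m$ are $O(C^m m!)$. They therefore determine the measures, and the method of moments applies. The limiting moments for $M^\Delta$ tend to those for $M$ by dominated convergence, which gives the second claim. $\square$

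Suppose for now that $M$ is a truncation. Write $\|f\|_\mu$ for the norm in $L^2(\mu)$, so that $\|f\|_\mu^2=\mathbb E\sum_v\|f(M)_{vo}\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. Define

$$
\Phi_j(f)=\frac{w^j}{q}\,\mathbb E\sum_{|v|=j}\operatorname{Tr}\big(R_o^{\mathsf T}P_{ov}R_v\,f(M)_{vo}\big).\tag{3.2}
$$

By (3.1), $\int f\,d\nu=\sum_j\Phi_j(f)$ for every polynomial $f$. The Cauchy–Schwarz inequality gives

$$
|\Phi_j(f)|\leq C(\alpha w^2)^{j/2}\|f\|_\mu,\tag{3.3}
$$

where $C$ depends only on the readout. For $\operatorname{Im}z>0$, put $f_z(\lambda)=1/(\lambda-z)$.

**Lemma 3.2.** *Fix a local matrix and a readout. Suppose that there are $C$ and $\theta<1$ such that every truncation satisfies*

$$
|\Phi_j(f_z)|\leq C\theta^j\|f_z\|_\mu\qquad\text{for all }j\geq0\text{ and }\operatorname{Im}z>0.\tag{3.4}
$$

*Then, for the original matrix, $\nu(I)=0$ for every closed interval $I$ with $\mu(I)=0$.*

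*Proof.* For a truncation and large $|z|$, expanding $f_z$ in powers of $1/z$ gives $\int f_z\,d\nu=\sum_j\Phi_j(f_z)$. By (3.4), both sides are analytic in the upper half-plane, so they agree there. Take imaginary parts, and use (3.3) for $j<J$ and (3.4) for $j\geq J$. We obtain

$$
\int\operatorname{Im}f_z\,d\nu\leq C_J\|\operatorname{Im}f_z\|_\mu+C'\theta^J\|f_z\|_\mu .\tag{3.5}
$$

The constants do not depend on $\Delta$. By lemma 3.1, (3.5) also holds for the original matrix.

Let $z=E+iy$ with $y\downarrow0$. Suppose first that $E$ ranges over a compact subset of the interior of $I$. Then $\|f_z\|_\mu=O(1)$ and $\|\operatorname{Im}f_z\|_\mu=O(y)$. Since $J$ is arbitrary, the left side of (3.5) tends to zero uniformly in $E$. By Stieltjes inversion, $\nu$ vanishes on the interior of $I$.

If $E$ is an endpoint of $I$, multiply (3.5) by $y$. The left side tends to $\nu(\{E\})$. The right side tends to zero, because $y\|f_z\|_\mu\to\mu(\{E\})^{1/2}=0$. $\square$

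Together with (3.3), this proves the second statement of theorem 2.1.

### 3.2 *Sums along paths*

Fix an integer $k\geq\max(4,\ell)$, to be chosen later. Let $N_j(x)$ be the number of vertices at distance $j$ from $x$, and put

$$
\Gamma(x)=\max_{0\leq j\leq k+1}\alpha^{-j}N_j(x)\geq1 .
$$

A *segment* is a non-backtracking path $(x_{-1},x_0,\dots,x_k)$. It goes from the directed edge $e=(x_{-1}\to x_0)$ to the directed edge $e'=(x_{k-1}\to x_k)$. Its *level* is the integer $a\geq0$ such that $2^a\leq\max_i\Gamma(x_i)<2^{a+1}$.

Set $K_a(e,e')=1$ if a segment of level $a$ goes from $e$ to $e'$, and $K_a(e,e')=0$ otherwise. This kernel does not depend on the labels.

**Lemma 3.3.** *The row and column sums of $K_a$ are at most $2^{a+1}\alpha^{k+1}$. Its norm on square-summable functions of the directed edges is at most*

$$
\kappa_a=(k+2)\,2^{a+1}\alpha^{k/2+1}.
$$

*Proof.* A row sum is at most $N_k(x_0)$, and a column sum is at most $N_{k+1}(x_k)$. This gives the first claim.

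Split $K_a$ into $k+2$ kernels, according to the index $i\in\{-1,\dots,k\}$ of the vertex of the segment closest to $o$. For fixed $i$, each of $e$ and $e'$ determines $x_i$. It is the $(k-i)$-th ancestor of the head of $e'$. It is also the $i$-th ancestor of the head of $e$, or the tail of $e$ if $i=-1$.

The $i$-th kernel is thus a direct sum of matrices with entries in $\{0,1\}$, indexed by the vertices $x=x_i$ with $\Gamma(x)<2^{a+1}$. The matrix indexed by $x$ has at most $N_{\max(i+1,1)}(x)$ rows and $N_{\max(k-i,1)}(x)$ columns. Its norm is at most the square root of their product, hence at most $2^{a+1}\alpha^{(k+2)/2}$. $\square$

A *field* is a measurable, isomorphism-invariant function $Y(e)$ of the labeled and marked tree and of a directed edge $e$. Its values are scalars or operators on the complexification $V_{\mathbb C}$. Put

$$
|\!|\!|Y|\!|\!|^2=\mathbb E\sum_{e\text{ with head }o}\|Y(e)\|_F^2 .
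$$

For a scalar field $y$, apply Cauchy–Schwarz along each row of $K_a$, and then mass transport. The bounds on the row and column sums give

$$
|\!|\!|K_ay|\!|\!|\leq2^{a+1}\alpha^{k+1}|\!|\!|y|\!|\!|.\tag{3.6}
$$

For an operator field, define

$$
(\mathcal K_aY)(e)=\sum_{e'}K_a(e,e')\,P_{xx'}Y(e')P_{xx'}^{\mathsf T},
$$

where $x$ and $x'$ are the heads of $e$ and $e'$. On traceless fields, the growth $\alpha^k$ of (3.6) drops to $\alpha^{k/2}$. This is the source of the fourth power.

**Lemma 3.4.** *If $\operatorname{Tr}Y(e)=0$ for all $e$, then $|\!|\!|\mathcal K_aY|\!|\!|\leq\kappa_a|\!|\!|Y|\!|\!|$.*

*Proof.* We may assume $|\!|\!|Y|\!|\!|<\infty$. Give the vertices independent uniform permutations $g_x$, viewed as maps of $V$. On a tree, the labels defined by $P_{xy}=g_x^{\mathsf T}g_y$ are independent and uniform, so we may realize the labels in this way.

For $e$ with head $x$, put $Z(e)=g_xY(e)g_x^{\mathsf T}$. Then $g_x(\mathcal K_aY)(e)g_x^{\mathsf T}=(K_aZ)(e)$. It therefore suffices to prove $|\!|\!|K_aZ|\!|\!|\leq\kappa_a|\!|\!|Z|\!|\!|$.

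Condition on the unlabeled tree and the marks. Replacing every $g_x$ by $hg_x$, for a fixed permutation $h$, preserves both the law of $g$ and the labels. The conditional mean of $Z(e)$ thus commutes with every permutation. Since $V_{\mathbb C}$ is irreducible, this mean is a multiple of the identity. It is traceless, so it is zero.

Write the orthogonal Hoeffding decomposition $Z(e)=\sum_SZ_S(e)$ in the variables $g$. The sum runs over finite *nonempty* sets $S$ of vertices. For each vertex $v$, set

$$
Z^v(e)=\sum_{S\ni v}|S|^{-1/2}Z_S(e).
$$

By orthogonality, $\sum_v\mathbb E_g\|Z^v(e)\|_F^2=\mathbb E_g\|Z(e)\|_F^2$. Mass transport then gives

$$
|\!|\!|Z|\!|\!|^2=\mathbb E\sum_{\text{all }e}\|Z^o(e)\|_F^2 .
$$

The same identity holds for $K_aZ$. Moreover $(K_aZ)^o=K_aZ^o$, because $K_a$ does not depend on $g$. The function $e\mapsto Z^o(e)$ is almost surely square-summable, and lemma 3.3 applied to it proves the claim. $\square$

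The lemma allows $Y(e)$ to depend on the entire labeled tree. This is why the radius plays no role in theorem 2.1.

### 3.3 *Proof of theorem 2.1*

Assume $\alpha w^4<1$ and

$$
b\leq\alpha^{-k/2}(q-1).\tag{3.7}
$$

We verify (3.4) for a suitable $k=k(\alpha,w,\ell)$. Fix a readout, a truncation $M$, and $z$ with $\operatorname{Im}z>0$. Below, $C_0,C_1,C_2$ depend only on $\alpha,w,\ell$. The constant $C$ may also depend on $k,b,q$ and the readout, but not on $j$, $z$ or the truncation.

*The rank across an edge.* For a directed edge $e$, let $T_e$ be the component containing the head of $e$ once that edge is removed. Define

$$
\mathcal H_e=\big\{f|_{T_e}:\ f\in\ell^2(T;\mathbb C^b),\ (M-z)f=0\text{ on }T_e\big\},
$$

and let $\Pi_e$ be the orthogonal projection onto $\mathcal H_e$. If $T_{e'}\subset T_e$, restriction maps $\mathcal H_e$ into $\mathcal H_{e'}$.

The compression of $M-z$ to $T_e$ is invertible, since $\operatorname{Im}z>0$. Hence $\dim\mathcal H_e$ is at most the rank of the block of $M$ joining $T_e$ to its complement. That block involves only the vertices of $T_e$ within distance $\ell-1$ of the head. Consequently, if $e$ is the first or last edge of a segment of level $a$, then

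$$
\dim\mathcal H_e\leq d_a:=b\,\ell\,\alpha^\ell\,2^{a+1}.\tag{3.8}
$$

*A recursion for Gram matrices.* Let $\mathbf a=(a_1,\dots,a_N)$ be a sequence of levels, and let $e$ have head $x$. Let $S_e^{\mathbf a}$ be the set of vertices reached from $e$ by $N$ consecutive segments of levels $a_1,\dots,a_N$, each starting with the last edge of the previous one. For the empty sequence, $S_e^{\emptyset}=\{x\}$. Define

$$
\Psi_e^{\mathbf a}f=\sum_{v\in S_e^{\mathbf a}}P_{xv}R_vf(v)\in V_{\mathbb C},\qquad Y^{\mathbf a}(e)=\Psi_e^{\mathbf a}\,\Pi_e\,(\Psi_e^{\mathbf a})^* .
$$

The field $Y^{\mathbf a}$ is positive semidefinite, with $\operatorname{rank}Y^{\mathbf a}(e)\leq\dim\mathcal H_e$. Also $|\!|\!|Y^\emptyset|\!|\!|\leq C$.

Write $a=a_1$ and $\mathbf a'=(a_2,\dots,a_N)$. Then

$$
\Psi_e^{\mathbf a}f=\sum_{e'}K_a(e,e')\,P_{xx'}\,\Psi_{e'}^{\mathbf a'}\big(f|_{T_{e'}}\big).
$$

The subtrees $T_{e'}$ in this sum are disjoint. Restriction to their union is a contraction $\mathcal R$ that maps $\mathcal H_e$ into $\bigoplus\mathcal H_{e'}$. Thus $\mathcal R\Pi_e\mathcal R^*\preceq\bigoplus\Pi_{e'}$, and

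$$
0\preceq Y^{\mathbf a}(e)\preceq X(e):=(\mathcal K_aY^{\mathbf a'})(e).
$$

Let $X^\circ$ denote the traceless part of $X$. Compress this inequality to the range of $Y^{\mathbf a}(e)$, which has dimension at most $d_a$. We get

$$
\|Y^{\mathbf a}(e)\|_F\leq\frac{\sqrt{d_a}}{q-1}\operatorname{Tr}X(e)+\|X^\circ(e)\|_F .
$$

For the first term, (3.8) applied to $e'$ gives

$$
\operatorname{Tr}X(e)\leq\sqrt{d_a}\sum_{e'}K_a(e,e')\|Y^{\mathbf a'}(e')\|_F ,
$$

and we use (3.6). For the second term, $X^\circ=\mathcal K_a\big((Y^{\mathbf a'})^\circ\big)$, and we use lemma 3.4. With (3.7), this yields

$$
|\!|\!|Y^{\mathbf a}|\!|\!|\leq\Big(\frac{d_a\,2^{a+1}\alpha^{k+1}}{q-1}+\kappa_a\Big)|\!|\!|Y^{\mathbf a'}|\!|\!|\leq C_0\,k\,\alpha^{k/2}\,4^{a}\,|\!|\!|Y^{\mathbf a'}|\!|\!|.\tag{3.9}
$$

*First bound.* For $j\geq1$, write $j=s+Nk$ with $1\leq s\leq k$. The path from $o$ to a vertex at depth $j$ contains a unique edge $e$ with head at depth $s$, and continues from $e$ by $N$ segments. Split (3.2) according to the levels of these segments:

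$$
\Phi_j(f_z)=\sum_{\mathbf a}\Phi_j^{\mathbf a}.
$$

Let $f$ be one of the $b$ columns of $(M-z)^{-1}$ at $o$. Then $f|_{T_e}\in\mathcal H_e$ for every edge $e$ directed away from $o$. Hence

$$
|\Psi_e^{\mathbf a}f|\leq\|Y^{\mathbf a}(e)\|_F^{1/2}\,\big\|f|_{T_e}\big\| .
$$

Sum over the outward edges with head at depth $s$, whose subtrees are disjoint. By Cauchy–Schwarz,

$$
|\Phi_j^{\mathbf a}|^2\leq Cw^{2j}\|f_z\|_\mu^2\ \mathbb E\sum_e\|Y^{\mathbf a}(e)\|_F .
$$

By mass transport and Cauchy–Schwarz, the last expectation is at most $\big(\mathbb E[N_s(o)^2N_1(o)]\big)^{1/2}|\!|\!|Y^{\mathbf a}|\!|\!|$. Iterating (3.9), we obtain

$$
|\Phi_j^{\mathbf a}|^2\leq C\|f_z\|_\mu^2\prod_{i=1}^N\Big(C_0\,k\,w^{2k}\alpha^{k/2}\,4^{a_i}\Big).\tag{3.10}
$$

*Second bound.* The factors $4^{a_i}$ come from unusually dense parts of the tree. We offset them using the rarity of such parts. Since $\alpha w^4<1$, we can fix $\delta\in(0,1)$ with

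$$
\beta:=w^2\alpha^{(1+\delta)/2}<1,
$$

and we put $p=4/\delta$.

The expected number of vertices at depth $j$ with level sequence $\mathbf a$ is $\alpha^j\,\mathbb P'(\mathbf a)$. Here $\mathbb P'$ is the law of a path $(y_0,\dots,y_j)$ with an independent Poisson($\alpha$) Galton–Watson tree attached to each vertex.

Let $Z_h^{(i)}$ be the generation sizes of the tree attached to $y_i$. Then

$$
\Gamma(y_i)\leq\sum_{i'}\alpha^{-|i-i'|}\sup_h\alpha^{-h}Z_h^{(i')}.
$$

The supremum has finite moments of all orders. This follows from Doob's inequality, since the martingale limit of a supercritical Galton–Watson process has every moment that its offspring law has [17]. So $\mathbb E'\,\Gamma(y_i)^{4p}$ is bounded uniformly in $i,j,k$. A given segment therefore has level $a$ with probability at most $C_1k\,2^{-4pa}$, where we take $C_1\geq1$.

The level of a segment depends only on the trees attached within distance $k+1$ of it. Since $k\geq4$, segments whose indices are congruent modulo $4$ have independent levels. Taking the geometric mean of the bounds from the four residue classes gives

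$$
\mathbb P'(\mathbf a)\leq\prod_{i=1}^N C_1k\,2^{-pa_i}.
$$

Applying Cauchy–Schwarz directly to the definition of $\Phi_j^{\mathbf a}$, we obtain

$$
|\Phi_j^{\mathbf a}|^2\leq C\|f_z\|_\mu^2\prod_{i=1}^N\Big(C_1\,k\,w^{2k}\alpha^{k}\,2^{-pa_i}\Big).\tag{3.11}
$$

*Summation.* Raise (3.10) to the power $1-\delta$ and (3.11) to the power $\delta$, and multiply:

$$
|\Phi_j^{\mathbf a}|^2\leq C\|f_z\|_\mu^2\prod_{i=1}^N\big(C_2\,k\,\beta^k\,4^{-a_i}\big).
$$

Take square roots and sum over $\mathbf a$. This gives

$$
|\Phi_j(f_z)|\leq C\|f_z\|_\mu\,(4C_2k\beta^k)^{N/2}.
$$

Choose $k\geq\max(4,\ell)$ with $4C_2k\beta^k<1$. This choice depends only on $\alpha,w,\ell$. Then (3.4) holds, the term $j=0$ being covered by (3.3). Lemma 3.2 proves the theorem with $c=\alpha^{-k/2}$. $\square$

### 3.4 *Proof of theorem 2.2*

We use the following result [14, theorem 1.1]. Let $A$ be the adjacency matrix of a graph on $N$ vertices with independent edges of probabilities $p_{ij}$, and let $d=N\max p_{ij}$. With probability at least $1-1/N$, deleting the edges incident to any set of at most $10N/d$ vertices gives a matrix $A'$ with

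$$
\|A'-\mathbb EA\|\leq C(\sqrt d+\sqrt{d'}).
$$

Here $d'$ is the maximum remaining degree and $C$ is an absolute constant.

Now let $D\geq10d$ be fixed as $N\to\infty$. By Chebyshev's inequality, a vertex has degree above $D$ with probability at most $1/(81d)$. The number of such vertices has variance $O(N)$, so with high probability the result applies to them. Hence, with high probability,

$$
\big\|(A-\mathbb EA)_{S\times S}\big\|\leq 2C\sqrt D\quad\text{for every set }S\text{ of vertices of degree at most }D.\tag{3.12}
$$

*Cells.* Write $\alpha=\alpha_1+\alpha_2$, with $\alpha_2>0$ and $\alpha_1w^4>1$. Use the edge marks to split $G$ into graphs $G_1$ and $G_2$ of average connectivities $\alpha_1$ and $\alpha_2$. Let $h$ be a large integer and $L=\alpha_1^h$. Constants in $O(\cdot)$ do not depend on $h$, and $n\to\infty$ with $h$ fixed.

Call a vertex a *center* if its mark is at most $1/L$. Each vertex within $G_1$-distance $h$ of a center joins the *cell* of the nearest center, with ties resolved by the smallest mark. A shortest path from a vertex to its center stays in the cell. Each non-central vertex of a cell can therefore choose, by smallest mark, a parent in the cell that is one step closer to the center. This gives a spanning tree of each cell.

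A cell is *admissible* if its size lies in $[L/\kappa,\kappa L]$. It is *good* if, in addition, at most $D=\kappa'L$ edges of $G_2$ touch it. We choose $\kappa$ and $\kappa'$ independently of $h$, using the following bounds on limiting fractions of vertices.

- The cells cover a fraction at least $\mathbb E[1-e^{-Z_h/L}]$, where $Z_h$ is the size of generation $h$ of a Poisson($\alpha_1$) tree. This is at least some $\rho>0$ independent of $h$, because $Z_h/L$ has mean one and bounded second moment.
- The cells smaller than $L/\kappa$ cover a fraction at most $1/\kappa$.
- The cells larger than $\kappa L$ cover a fraction $O(1/\kappa)$, because the size of a ball of radius $h$ has second moment $O(L^2)$.
- By Markov's inequality, the admissible cells that are not good cover a fraction at most $\alpha_2\kappa/\kappa'$.

Take $\kappa$ large, and then $\kappa'\geq20\alpha_2\kappa^3$ large, so that the good cells cover a fraction at least $\rho/2$.

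*Readout.* Set $s_x=1$ at each center, and $s_x=\pi_{xy}(s_y)$ when $y$ is the parent of $x$. Let $R_x=e_{s_x}-q^{-1}\mathbf 1$ on admissible cells and $R_x=0$ elsewhere. On admissible cells,

$$
\eta_x=\mathbf 1(\sigma_x=s_x)-1/q .
$$

Let $Q$ be the orthogonal projection onto the span of the indicators of the good cells.

Let $\zeta$ be the vector equal, on each good cell, to the value of $\eta$ at its center, and equal to zero elsewhere. By (3.1), a vertex $x$ of a good cell, at distance $j\leq h$ from its center, satisfies $\mathbb E[\eta_x\zeta_x\mid T]=w^j(q-1)/q^2$ in the local limit. Thus $\langle\zeta,\eta\rangle/n$ converges to a limit that is at least $\rho w^h(q-1)/(2q^2)$. Since $Q\zeta=\zeta$ and $\|\zeta\|^2\leq n$, with high probability

$$
\|Q\eta\|^2\geq c_0w^{2h}n,\tag{3.13}
$$

where $c_0>0$ does not depend on $h$.

*Weights between cells.* For an edge $(xy)$ of $G_2$ joining two different admissible cells, put

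$$
\widetilde W_{xy}=\mathbf 1\big(\pi_{xy}(s_y)=s_x\big)-1/q .
$$

All other entries of $\widetilde W$ are zero. Let $W$ be obtained by keeping only the rows and columns of good cells. Then $\|W\|\leq D$ and $QWQ=Q\widetilde WQ$.

Condition on the spins, the vertex marks and the labeled graph $G_1$. This fixes the admissible cells and $\eta$. Each pair that is not an edge of $G_1$ is, independently, an edge of $G_2$ with probability $p_2=\alpha_2/(n-\alpha_1)$.

Consider a uniform permutation sending $\sigma_y$ to $\sigma_x$. It sends $s_y$ to $s_x$ with probability $1$ if both guesses are right, $0$ if exactly one is right, and $1/(q-1)$ if neither is right. In each case, this probability equals $\frac1q+\frac q{q-1}\eta_x\eta_y$. Therefore

$$
\mathbb E\widetilde W_{xy}=p_2\,\frac{wq}{q-1}\,\eta_x\eta_y ,
$$

except for pairs in the same cell or adjacent in $G_1$. With high probability, each row contains $o(n)$ such pairs. With $\gamma=\alpha_2wq/(q-1)$, it follows that

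$$
\big\|\mathbb E\widetilde W-\tfrac\gamma n\eta\eta^{\mathsf T}\big\|=o(1).
$$

Form two graphs on the set of admissible cells. In the first, two cells are adjacent if an edge of $G_2$ joins them. In the second, this edge must also satisfy $\pi_{xy}(s_y)=s_x$. Each graph has independent edges of probability at most $p_2\kappa^2L^2$. The number of admissible cells tends to infinity and is at most $\kappa n/L$. Thus $10d\leq D$ for large $n$, and (3.12) applies to the good cells in both graphs.

With high probability, no two cells are joined by three edges of $G_2$, and no cell is doubly joined to two others. Replacing the adjacency indicators by edge counts therefore changes each centered matrix by $O(1)$ in norm.

In the basis of normalized cell indicators, $QWQ$ is the second count matrix minus $1/q$ times the first, with each entry divided by the geometric mean of the two cell sizes. These sizes are at least $L/\kappa$, so

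$$
\big\|QWQ-\tfrac\gamma n\,Q\eta\eta^{\mathsf T}Q\big\|=O(\sqrt D/L)=O(\alpha_1^{-h/2}).\tag{3.14}
$$

Put $\varepsilon=\gamma c_0w^{2h}/10$. Since $\alpha_1w^4>1$, we can fix $h$ so large that (3.14) is at most $\varepsilon$. By (3.13),

$$
\lambda_0:=\gamma\|Q\eta\|^2/n\geq10\varepsilon .
$$

*The matrix.* Let $\mathcal D$ be the sum of the Laplacians of the spanning trees of the good cells, plus the identity on all other vertices. Its kernel is the range of $Q$. Its nonzero eigenvalues are at least some $g>0$ independent of $n$, because good cells have bounded size. For a large constant $\Lambda$, define

$$
M=\Lambda\mathcal D-W .
$$

This is a local matrix with $b=\ell=1$.

For a unit vector $u$, put $u^\perp=u-Qu$. Then

$$
u^{\mathsf T}Mu\geq\Lambda g\|u^\perp\|^2-3D\|u^\perp\|-u^{\mathsf T}QWQu\geq-\tfrac\gamma n\langle u,Q\eta\rangle^2-2\varepsilon,\tag{3.15}
$$

provided that $9D^2/(4\Lambda g)\leq\varepsilon$. By the min-max principle, $\lambda_2(M)\geq-2\varepsilon$. Testing $M$ on $Q\eta$ gives $\lambda_1(M)\leq-\lambda_0+\varepsilon\leq-9\varepsilon$.

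For $u=u^{(1)}$, (3.15) now gives $\langle u,Q\eta\rangle^2\geq7\varepsilon n/\gamma$. Since $u^{\mathsf T}Mu<0$, we also have $\|u^\perp\|^2\leq D/(\Lambda g)$, which is at most $\varepsilon/\gamma$ for large $\Lambda$. As $\|\eta\|\leq\sqrt n$,

$$
|\langle u,\eta\rangle|\geq|\langle u,Q\eta\rangle|-\|u^\perp\|\,\|\eta\|\geq(\sqrt7-1)\sqrt{\varepsilon n/\gamma}.
$$

Finally, the interval $I=(-\infty,-9\varepsilon]$ satisfies $\mu(I)=0<\nu(I)$. $\square$

### 3.5 *Proof of proposition 2.3*

Identify $\mathbb R^{q-1}$ with $V$ and take the identity readout, so that $\eta=\xi$. Note that $\alpha tw=1$ and $\alpha t^2<1$. Let $\Pi$ be the spectral projection of $H$ on $[-\delta,\delta]$. We show that $\mu(\{0\})=0<\nu(\{0\})$.

*An approximate null vector.* Put

$$
X_x^{(k)}=t^k\sum_{d(x,v)=k}P_{xv}\xi_v ,
$$

and set $X_x^{(k)}=0$ if the ball of radius $k$ around $x$ contains a cycle.

On $T$, for a child $y$ of $o$, let $m_y^{(k)}$ be the same sum at $y$, restricted to the descendants of $y$. Since $\alpha tw=1$, this is a martingale. Its increments have mean square $O((\alpha t^2)^k)$, uniformly given the first generation. It therefore converges in $L^2$ to a limit $m_y$.

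The corresponding limits of $X^{(k)}$ satisfy

$$
X_o=t\sum_{y\in\partial o}P_{oy}m_y,\qquad P_{oy}X_y=(1-t^2)P_{oy}m_y+tX_o .
$$

Consequently,

$$
(HX)_o=X_o+\frac t{1-t^2}\sum_{y\in\partial o}\big(tX_o-P_{oy}X_y\big)=0 .
$$

Thus $\mathbb E|(HX^{(k)})_o|^2\to0$. Moreover, $\mathbb E|X_o^{(k)}|^2$ is bounded and $\mathbb E\langle\xi_o,X_o^{(k)}\rangle=1-1/q$.

On $G$, we have

$$
\langle\xi,X^{(k)}\rangle\leq\|\Pi\xi\|\,\|X^{(k)}\|+\delta^{-1}\|\xi\|\,\|HX^{(k)}\| .
$$

Divide by $n$, let $n\to\infty$, and then let $k\to\infty$. This bounds $\nu([-\delta,\delta])$ below by a positive constant independent of $\delta$. Hence $\nu(\{0\})>0$.

*An approximate inverse.* On a tree, a direct computation shows that the matrix with blocks $t^{d(v,x)}P_{vx}$ is a right inverse of $H$. Let $B_k$ be its restriction to distances at most $k$. On $G$, set column $x$ of $B_k$ to zero if the ball of radius $k$ around $x$ contains a cycle.

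On $T$, column $o$ of $HB_k-I$ is supported at depths $k$ and $k+1$, and its expected squared norm is $O((\alpha t^2)^k)$. Column $o$ of $B_k$ has bounded expected squared norm. On $G$,

$$
\operatorname{rank}\Pi=\|\Pi\|_F^2\leq2\delta^2\|B_k\|_F^2+2\|HB_k-I\|_F^2 .
$$

Taking the same limits gives $\mu((-\delta,\delta))=O(\delta^2)$. Hence $\mu(\{0\})=0$. $\square$

## 4 CONCLUSION

On a tree, the model (1.1) becomes a symmetric Potts model after renaming the states at each vertex. Nevertheless, for large $q$ and $\alpha w^4<1$, no small local matrix of a given range detects. The symmetry assumption behind the $n\times n$ reduction of [1] therefore cannot be weakened to the factorized condition. On this model, at fixed range, a dimension independent of $q$ is achievable when $\alpha w^4>1$ and impossible when $\alpha w^4<1$.

The lower bound concerns symmetric matrices and the linear readouts of section 1.2. It does not address non-symmetric operators, or ranges that grow with $n$ as in [8]. We have also left open the boundary cases $\alpha w^4=1$ and $\alpha w^2=1$, and the best constant $c(\alpha,w,\ell)$ between them.
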